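# An order barrier for admissible kernels $L(\kappa\{1-\cos\theta\})$ on the circle and the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a kernel proportional to $L(\kappa\{1-x\cdot y\})$ on the sphere $S^d$ can have a high order and be admissible, meaning that no other zonal kernel has uniformly smaller mean integrated square error (MISE). Orders are defined for regular profiles $L$, which are bounded, have a power decay and have positive mass. We prove that admissibility for every $\kappa$ forces the order to be at most $d+2$. At a square-integrable density with a nonzero second harmonic, the MISE then cannot converge faster than $n^{-(2d+4)/(3d+4)}$, for any nonrandom choice of $L$ and $\kappa$. On the circle this means order three and the rate $n^{-6/7}$. A fractional version of the additive method of Jones and Foster attains the barrier for smooth densities.

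If admissibility is required only for large $\kappa$, the possible orders are exactly $(0,d+2]\cup\{d+4,d+6,\dots\}$. For $d=1,2$ we also find the asymptotically optimal regular profile of order $d+2$ among those that never lengthen the mean resultant vector.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the unit sphere $S^d$, $d\ge1$. The kernel density estimator of Hall et al. (1987) is

$$\hat f_\kappa(x)=\frac1{nC_\kappa(L)}\sum_{i=1}^n L(\kappa\{1-x\cdot X_i\}),$$

where $L$ is the profile, $\kappa$ is the concentration parameter and $C_\kappa(L)$ normalizes the kernel. On the circle, $x\cdot X_i=\cos(\theta-\Theta_i)$.

Tsuruta and Sagae (2016) gave moment conditions under which the circular estimator has any even order $p$ and MISE $O(n^{-2p/(2p+1)})$. They built such profiles by the additive method of Jones and Foster (1993). Tsuruta (2024) treated spherical data, and Sun et al. (2024) constructed higher-order scaled kernels for approximation on spheres.

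Cline (1988) showed that a kernel on Euclidean space is admissible exactly when its Fourier transform lies in $[0,1]$. This does not restrict the order, as the transforms $\exp(-|t|^p)$ show. Nor is there a restriction for directional kernels defined through their Fourier coefficients, as in Georgiadis and Percival (2025) and Tsuruta (2026). To our knowledge, it has not been asked whether the higher-order kernels generated by a profile $L$ can be admissible.

We show that on the circle no regular profile of even order $p\ge4$ gives an admissible kernel once $\kappa$ is large. The fourth-order kernel simulated by Tsuruta and Sagae (2016) is inadmissible for every $\kappa\ge3/2$. Such kernels keep their fast rates, but they can be improved at every square-integrable density and every sample size.

The cause is an exact identity. Before normalization, the bias of the second harmonic is a positively weighted average of the bias of the first harmonic over all smaller concentration parameters. Section 2 uses this identity to find the attainable orders in every dimension. Section 3 compares explicit kernels. The proofs are in the appendices.

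## 2 Properties of admissible kernels

Densities, norms and the MISE are taken with respect to the uniform probability measure on $S^d$. Throughout,

$$\nu:=d/2,\qquad \rho:=2\kappa,\qquad B_d:=B(\nu,\nu),$$

and $(a)_m$ is the rising factorial. For uniform $y$, the variable $u=(1-x\cdot y)/2$ has the law $w(du)=B_d^{-1}\{u(1-u)\}^{\nu-1}du$ on $[0,1]$.

A *zonal kernel* is a real function $K\in L^2(w)$ of $u$ with $\int K\,dw=1$. Its multipliers are

$$a_\ell:=\int KG_\ell\,dw,\qquad G_\ell(u):={}_2F_1(-\ell,\ell+d-1;\nu;u).$$

On the circle, $G_\ell=\cos\ell\theta$. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$, and let $f_\ell$ be the projection of $f\in L^2$ on them. The Funk–Hecke and Parseval formulas give $\int K^2dw=\sum_\ell N_\ell a_\ell^2$ and

$$\mathrm{MISE}=\sum_{\ell\ge0}(1-a_\ell)^2\|f_\ell\|^2+\frac1n\sum_{\ell\ge0}a_\ell^2\,(N_\ell-\|f_\ell\|^2).\tag{1}$$

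**Definition 1.** *(Profile)* A profile is a locally bounded Borel function $L:[0,\infty)\to\mathbb R$. Put

$$A_\ell(\rho):=\int L(\rho u)G_\ell(u)\,w(du).$$

Then $C_\kappa(L)=A_0(\rho)$. When this is nonzero, $K_\kappa(u):=L(\rho u)/A_0(\rho)$ is a zonal kernel with multipliers $a_\ell=A_\ell(\rho)/A_0(\rho)$. Write $\mu_l(L):=\int_0^\infty L(r)r^{(l+d)/2-1}dr$. The profile is *regular* if $L(r)=O(r^{-\nu-\delta})$ as $r\to\infty$ for some $\delta>0$, and $\mu_0(L)>0$.

**Definition 2.** *(Order)* A regular profile has order $p>0$ if the limits

$$\beta_\ell:=\lim_{\rho\to\infty}\rho^{p/2}(1-a_\ell),\qquad \ell\ge1,$$

exist, are finite and are not all zero.

**Definition 3.** *(Admissible kernel, shrinking profile)* A zonal kernel is *admissible* if no other zonal kernel has MISE at most as large for all densities $f\in L^2$ and all $n$, with strict inequality somewhere. A profile is *shrinking* if $C_\kappa(L)>0$ and $a_1\le1$ for every $\kappa>0$.

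The mean vector of $\hat f_\kappa$ is $a_1\bar X$, so a shrinking profile never lengthens the sample mean resultant vector along its direction. The functions $A_\ell$ are continuous, because dilation is continuous in $L^1$. Hence $A_0$ has a constant sign if $K_\kappa$ is defined for every $\kappa$.

We need three lemmas. The first is the criterion of Cline (1988), transferred to the sphere.

**Lemma 1.** *A zonal kernel is admissible if and only if $0\le a_\ell\le1$ for all $\ell$. If this fails, clipping the multipliers to $[0,1]$ strictly reduces the MISE for every density $f\in L^2$ and every $n$.*

The proof is in Appendix-A. It follows that $L$ or $-L$ is shrinking whenever $K_\kappa$ is admissible for every $\kappa$. The same holds whenever $K_\kappa\ge0$ for every $\kappa$.

Let $I^\gamma[\psi](t):=\Gamma(\gamma)^{-1}\int_0^t(t-r)^{\gamma-1}\psi(r)dr$, with $I^0$ the identity. Put $g:=A_0-A_1$ and $H_L:=I^\nu[r^\nu L]$. Since $G_1=1-2u$,

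$$\rho^dg(\rho)=2\Gamma(\nu)B_d^{-1}H_L(\rho).\tag{2}$$

**Lemma 2.** *For every profile, every $\rho>0$ and every $\ell\ge0$,*

$$A_0(\rho)=\frac12g(\rho)+\frac d4\int_0^1g(\rho u)u^{\nu-1}du,\tag{3}$$

$$A_\ell(\rho)-A_{\ell+2}(\rho)=(2\ell+d+1)\int_0^1g(\rho u)P_\ell^{(d,0)}(1-2u)\,u^d\,du,\tag{4}$$

*where $P_\ell^{(d,0)}$ is the Jacobi polynomial. In particular,*

$$\rho^{d+1}\{A_0(\rho)-A_2(\rho)\}=(d+1)\int_0^\rho t^dg(t)\,dt.\tag{5}$$

Formula (4) is a fractional-integral relation of the kind studied by Askey and Fitch (1969). Appendix-B gives a direct proof.

**Lemma 3.** *(i) If $L$ is regular, then $\mu_0(L)=\Gamma(\nu+1)\int_0^\infty H_L(t)t^{-\nu-1}dt$. As $\rho\to\infty$,*

$$\rho^\nu A_0(\rho)\to\frac{\mu_0(L)}{B_d},\qquad \rho^{-\nu}\int K_\kappa^2\,dw\to v(L):=\frac{B_d}{\mu_0^2(L)}\int_0^\infty L^2(r)r^{\nu-1}dr.$$

*(ii) Let $p\ge2$ be even and let $L$ be regular, with $L(r)=O(r^{-(p+d)/2-\delta})$ for some $\delta>0$. If $\mu_l(L)=0$ for even $0<l<p$ and $\mu_p(L)\ne0$, then $L$ has order $p$.*

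*(iii) Let $H$ be a function on $[0,\infty)$ that vanishes on $[1,\infty)$, with $H^{(d-1)}$ Lipschitz, $H^{(i)}(0)=0$ for $i<d$, and $\int_0^1H(t)t^{-\nu-1}dt>0$. Then $L:=r^{-\nu}I^\nu[H^{(d)}]$ is regular and $H_L=H$.*

The proof is in Appendix-C. For $d=1$, the moment conditions in (ii) are those of Tsuruta and Sagae (2016).

We now state the barrier. Put $\Lambda_\ell:=\binom{\ell+d}{d+2}$, which is $(\ell^3-\ell)/6$ on the circle.

**Theorem 1.** *(The barrier) Let $L$ be shrinking. Up to the sign of $L$, this covers every profile whose kernel is admissible for all $\kappa$.*

*(i) For every $\kappa$,*

$$|1-a_\ell|\le\Lambda_\ell(1-a_2)\quad(\ell\text{ even}),\qquad |a_1-a_\ell|\le\Lambda_\ell(1-a_2)\quad(\ell\text{ odd}).\tag{6}$$

*(ii) For every $\kappa$, every $n\ge4$ and every density $f\in L^2$,*

$$\mathrm{MISE}[\hat f_\kappa]\ge\frac{\|f_2\|^{2d/(3d+4)}}{8\,d!}\,n^{-(2d+4)/(3d+4)}-\frac{2\|f\|^2}{n}.\tag{7}$$

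*(iii) If $L$ is regular, then*

$$\rho^{(d+2)/2}(1-a_2)\to b(L):=\frac{2(d+1)\Gamma(\nu)}{\mu_0(L)}\int_0^\infty H_L(t)\,dt\in(0,\infty].$$

*Hence $L$ cannot have an order greater than $d+2$.*

The proof is in Appendix-D. Inequality (6) plays the role of the inequality $1-a_\ell\le\ell^2(1-a_1)$ for nonnegative circular kernels, which underlies their saturation at order two (Korovkin, 1960). The bound (7) involves neither $L$ nor $\kappa$, so it still holds when they are chosen as functions of $n$ and $f$.

At the highest order, the leading bias has a universal form. Put $\Psi(f):=\sum_\ell\Lambda_\ell^2\|f_\ell\|^2$. On the circle, $\Psi(f)=\|f'+f'''\|^2/36$.

**Theorem 2.** *(The MISE) Let $L$ be a regular shrinking profile of order $d+2$, and let $0<\Psi(f)<\infty$. Then $\beta_\ell=b(L)\Lambda_\ell$. As $\kappa\to\infty$, uniformly in $n$,*

$$\mathrm{MISE}[\hat f_\kappa]=\left\{b^2(L)\Psi(f)\rho^{-(d+2)}+n^{-1}v(L)\rho^{d/2}\right\}\{1+o(1)\}.\tag{8}$$

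The proof is in Appendix-E. We call the first factor in (8) the AMISE. Its minimizer is

$$\kappa^*=\frac12\left[\frac{(2d+4)\,b^2(L)\Psi(f)\,n}{d\,v(L)}\right]^{2/(3d+4)}.$$

Up to a factor depending only on $d$, its minimum is

$$\Psi(f)^{d/(3d+4)}\{T(L)/n\}^{(2d+4)/(3d+4)},\qquad T(L):=b(L)^{d/(d+2)}v(L).\tag{9}$$

To reach the barrier on the circle, we need half a step of the additive method.

**Method 1.** *(Fractional additive method)* For real $p>0$, define

$$L_p(r):={}_1F_1\!\left(\frac{p+d}2;\frac d2+1;-r\right).$$

The power series shows that $L_2(r)=e^{-r}$ is the von Mises profile and that $L_{p+2}=L_p+2(p+d)^{-1}rL_p'$. For $d=1$, this is recursion (8) of Tsuruta and Sagae (2016) up to a constant factor. For even $p$ the profiles correspond to the Gaussian-based kernels of Wand and Schucany (1990).

**Theorem 3.** *(Attainment) The profile $L_p$ is regular and has order $p$. Its kernel is admissible for every $\kappa$ if and only if $p\le d+2$. In that case $1>a_1>a_2>\dots>0$ for every $\kappa$.*

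The proof is in Appendix-F. By Theorem 2, $L_{d+2}$ attains the rate in (7) whenever $0<\Psi(f)<\infty$.

One may hope to remove the barrier by ignoring small $\kappa$. This adds only a discrete set of orders.

**Theorem 4.** *(Large concentration parameters)*

*(i) Let $L$ be regular of order $p>d+2$, where $p-d$ is not an even integer. Then*

$$\beta_1\ne0,\qquad \beta_2=-\frac{2(d+1)}{p-d-2}\,\beta_1,$$

*and $K_\kappa$ is inadmissible for all large $\kappa$.*

*(ii) Let $L$ be regular, let $K_\kappa$ be admissible for all large $\kappa$, and let $1-a_2=o(\kappa^{-(d+2)/2})$. Then $L$ has order $d+2j$ for some integer $j\ge2$, and $a_1=\dots=a_j=1$ for all large $\kappa$.*

*(iii) A regular profile of order $p$ whose kernel is admissible for all large $\kappa$ exists if and only if*

$$p\in(0,d+2]\cup\{d+4,d+6,\dots\}.$$

The proof is in Appendix-G. On the circle the set is $(0,3]\cup\{5,7,9,\dots\}$. Part (ii) also excludes an infinite order. For even $d$, Sun et al. (2024, equation (3.36)) obtained exact reproduction of low harmonics by compactly supported kernels. Part (ii) shows that, beyond the barrier, such reproduction is necessary for admissibility in every dimension.

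Finally we optimize the constant in (9). On the line this problem needs a side condition, because the bias constant of a higher-order kernel can be made arbitrarily small with bounded variance (Mynbaev et al., 2014). The usual condition limits the number of sign changes (Gasser et al., 1985). Here the shrinking property suffices.

**Theorem 5.** *(Optimal profile) Let $d\in\{1,2\}$. Among regular shrinking profiles of order $d+2$, the constant $T(L)$ is minimized by*

$$L^*(r)=\frac1{16\sqrt\pi}\left[26-30r+\frac{3(1-r)(1-5r)}{\sqrt r}\log\left|\frac{1+\sqrt r}{1-\sqrt r}\right|\right]\qquad(d=1),$$

$$L^*(r)=2(1-r)_+(1-2r)\qquad(d=2).$$

*The minimizer is unique up to null sets and the changes $L\mapsto cL(\lambda\,\cdot)$ with $c,\lambda>0$.*

The proof is in Appendix-H. For $d=2$, $L^*$ is the planar analogue of the fourth-order polynomial kernel of Gasser et al. (1985).

## 3 Comparison of kernels

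On the circle, $L_4(r)=(1-2r/3)e^{-r}$ gives the Jones–Foster kernel simulated by Tsuruta and Sagae (2016). Appendix-F shows that it is inadmissible for every $\kappa\ge3/2$, and that

$$a_1=1+\frac3{16\kappa^2}+o(\kappa^{-2}).$$

Resetting $a_1$ to one lowers the variance and removes the squared bias $\{9/256+o(1)\}\|f_1\|^2\kappa^{-4}$. When $f_1\neq0$, this gain has the order of the leading squared bias. On $S^2$, in contrast, the fourth-order profile $L_4$ is admissible for every $\kappa$.

The admissible third-order profile on the circle is $L_3(r)={}_1F_1(2;3/2;-r)$. With densities and the MISE taken with respect to $d\theta$, it has

$$\mathrm{AMISE}[\hat f_\kappa]=\frac2{9\pi\kappa^3}\int_{-\pi}^{\pi}(f'+f''')^2d\theta+\frac{(8\sqrt2-7)\,\kappa^{1/2}}{2\pi^{3/2}n}.$$

By (9), $T(L^*)/T(L)$ is an efficiency in terms of sample size. Table 1 gives its values, which are derived in Appendix-H.

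Table 1: Constants of profiles of order $d+2$.

| $d$ | Profile | $b(L)$ | $v(L)$ | $T(L)$ | Efficiency |
|---|---|---|---|---|---|
| 1 | $L^*$ | $256/(105\pi)$ | $64/(7\pi)$ | 2.674 | 1 |
| 1 | $L_3$ | $8/\sqrt\pi$ | $(8\sqrt2-7)/\sqrt{2\pi}$ | 2.844 | 0.940 |
| 2 | $L^*$ | $3/5$ | $24/5$ | 3.718 | 1 |
| 2 | $L_4$ | $12$ | $5/4$ | 4.330 | 0.859 |

We do not claim that $L^*$ is admissible, and we have not determined the infimum of $T$ over the profiles of order $d+2$ that are admissible for every $\kappa$. Theorems 3 and 5 place this infimum between the two values in Table 1.

## Appendix-A

*Proof of Lemma 1.* Let $Y_{\ell k}$ be a real orthonormal basis of the harmonics of degree $\ell\ge1$. Then

$$\|f_\ell\|^2=\sum_k\{\mathrm E\,Y_{\ell k}(X_1)\}^2<\sum_k\mathrm E\,Y_{\ell k}^2(X_1)=N_\ell.$$

The inequality is strict because the level sets of $Y_{\ell k}$ are null. Clipping a multiplier outside $[0,1]$ strictly reduces both $|a_\ell|$ and $|1-a_\ell|$. The result is therefore a zonal kernel with a strictly smaller value of (1).

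Conversely, let all $a_\ell\in[0,1]$, and suppose that multipliers $a_\ell'$ never give a larger MISE. Take $f=1+\varepsilon Y_{\ell1}$ with small $\varepsilon>0$ and let $n\to\infty$. This gives $|1-a_\ell'|\le1-a_\ell$, so $a_\ell'\ge a_\ell\ge0$. Taking $f=1$ gives $\sum N_\ell a_\ell'^2\le\sum N_\ell a_\ell^2$. Hence $a_\ell'=a_\ell$ for all $\ell$. □

## Appendix-B

*Proof of Lemma 2.* For fixed $\rho$, each side of (3) and (4) is the integral of $L$ against a finite signed measure on $[0,\rho]$. Such measures are determined by their moments. It therefore suffices to take $L(r)=r^m$, $m=0,1,\dots$.

Rodrigues' formula reads

$$G_\ell(u)\{u(1-u)\}^{\nu-1}=\frac1{(\nu)_\ell}\,\partial_u^\ell\{u(1-u)\}^{\ell+\nu-1}.$$

Integrating by parts $\ell$ times, we obtain

$$A_\ell(\rho)=\rho^m\frac{(\nu)_m(-m)_\ell}{(d)_{m+\ell}}=A_0(\rho)\frac{(-m)_\ell}{(d+m)_\ell}.\tag{B.1}$$

Thus $g=A_0(d+2m)/(d+m)$ and $g(\rho u)=u^mg(\rho)$. Equation (3) becomes the identity

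$$\frac{d+m}{d+2m}=\frac12+\frac d{4(\nu+m)}.$$

Next, $(d+m+\ell)(d+m+\ell+1)-(\ell-m)(\ell-m+1)=(d+2m)(2\ell+d+1)$. So (B.1) gives

$$A_\ell-A_{\ell+2}=(2\ell+d+1)\frac{(-m)_\ell}{(d+m+1)_{\ell+1}}\,g.$$

On the other hand, $\ell!\,u^dP_\ell^{(d,0)}(1-2u)=\partial_u^\ell\{u^{\ell+d}(1-u)^\ell\}$ gives

$$\int_0^1u^{m+d}P_\ell^{(d,0)}(1-2u)\,du=\frac{(-m)_\ell}{(d+m+1)_{\ell+1}}.$$

This proves (4). Equation (5) is the case $\ell=0$. □

## Appendix-C

*Proof of Lemma 3.* (i) The formula for $\mu_0$ follows from Fubini's theorem and $\int_r^\infty(t-r)^{\nu-1}t^{-\nu-1}dt=1/(\nu r)$. Further,

$$B_d\,\rho^\nu A_0(\rho)=\int_0^\rho L(r)r^{\nu-1}(1-r/\rho)^{\nu-1}dr.$$

The part $r\le\rho/2$ tends to $\mu_0(L)$ by dominated convergence, and the rest is $O(\rho^{-\delta})$. The same argument applied to $L^2$ gives the second limit.

(ii) We may assume $\delta<1$. On $[0,1/2]$, write

$$\{1-G_\ell(u)\}(1-u)^{\nu-1}=\sum_{m=1}^{p/2}\gamma_{\ell,m}u^m+O(u^{p/2+1}).$$

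Insert this, with $u=r/\rho$, in the integral for $B_d\rho^\nu(A_0-A_\ell)$. The remainder, the range $r>\rho/2$ and the tails of the moments each contribute $O(\rho^{-p/2-\delta})$. Hence $\beta_\ell=\gamma_{\ell,p/2}\,\mu_p(L)/\mu_0(L)$. The coefficient $\gamma_{\ell,p/2}$ is a polynomial in $\ell$ of exact degree $p$, so it is not always zero.

(iii) The function $L$ is bounded because $H^{(d)}$ is bounded. For $r>2$, integrating by parts $d$ times produces no boundary terms and gives $L(r)=O(r^{-d-1})$. Also $H_L=I^\nu I^\nu[H^{(d)}]=I^d[H^{(d)}]=H$. The Fubini argument in (i) now gives $\mu_0(L)>0$. □

## Appendix-D

*Proof of Theorem 1.* (i) We have $g\ge0$ and $A_0>0$. By Szegő (1975, Theorem 7.32.1),

$$|P_\ell^{(d,0)}(x)|\le P_\ell^{(d,0)}(1)=\binom{\ell+d}d,\qquad -1\le x\le1.$$

Compare (4) with its case $\ell=0$ and divide by $A_0$. This gives

$$|a_\ell-a_{\ell+2}|\le\frac{2\ell+d+1}{d+1}\binom{\ell+d}d(1-a_2)=(\Lambda_{\ell+2}-\Lambda_\ell)(1-a_2).\tag{D.1}$$

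Since $\Lambda_0=\Lambda_1=0$, summing over indices of one parity proves (6).

(ii) Put $\varepsilon:=1-a_2\ge0$. If $\varepsilon=0$, then (6) gives $a_\ell=1$ for all even $\ell$, contradicting $K_\kappa\in L^2(w)$. So $\varepsilon>0$.

Let $M\ge0$ be the largest even integer with $\varepsilon\Lambda_M\le1/2$. Then $a_\ell\ge1/2$ for even $\ell\le M$, and

$$(2\varepsilon)^{-1}<\Lambda_{M+2}\le(M+1)^{d+2}.$$

The sum of $N_\ell$ over even $\ell\le M$ is $\binom{M+d}d\ge(M+1)^d/d!$. Therefore

$$\sum_\ell N_\ell a_\ell^2\ge\frac{(2\varepsilon)^{-d/(d+2)}}{4\,d!}.$$

Use $a_\ell^2\le2+2(1-a_\ell)^2$ in the negative term of (1). For $n\ge4$ we obtain

$$\mathrm{MISE}[\hat f_\kappa]\ge\frac12\varepsilon^2\|f_2\|^2+\frac{\varepsilon^{-d/(d+2)}}{8\,d!\,n}-\frac{2\|f\|^2}n.$$

If $f_2=0$, (7) is trivial. Otherwise, keep the first positive term when $\varepsilon\ge(n\|f_2\|^2)^{-(d+2)/(3d+4)}$, and the second in the opposite case. Both cases give (7).

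(iii) The right side of (5) is nondecreasing, and it is positive because $\varepsilon>0$. Divide (5) by $\rho^\nu A_0$, and apply (2) and Lemma 3(i). □

## Appendix-E

*Proof of Theorem 2.* Since the order is $d+2$, $b(L)=\beta_2$ is finite. Thus $t^dg(t)$ is integrable. Moreover $t^{d+1}g(t)\to\beta_1\mu_0(L)/B_d$, so integrability forces $\beta_1=0$.

By (4) and dominated convergence,

$$\rho^{d+1}(A_\ell-A_{\ell+2})=(2\ell+d+1)\int_0^\rho t^dg(t)P_\ell^{(d,0)}(1-2t/\rho)\,dt\to(2\ell+d+1)\binom{\ell+d}d\int_0^\infty t^dg(t)\,dt.$$

With the binomial identity in (D.1), this gives $\beta_{\ell+2}-\beta_\ell=(\Lambda_{\ell+2}-\Lambda_\ell)b(L)$, where $\beta_0=0$. Hence $\beta_\ell=b(L)\Lambda_\ell$.

By (6), $\rho^{(d+2)/2}|1-a_\ell|\le C(1+\Lambda_\ell)$ for all $\ell$ and all large $\rho$. Dominated convergence gives

$$\rho^{d+2}\sum_\ell(1-a_\ell)^2\|f_\ell\|^2\to b^2(L)\Psi(f).$$

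In particular $\sum a_\ell^2\|f_\ell\|^2=O(1)$. Now (8) follows from (1) and Lemma 3(i). □

## Appendix-F

*Proof of Theorem 3.* We use three standard formulas for $a,c>0$ (Olver et al., 2010, Sections 13.2, 13.7 and 13.10):

$${}_1F_1(a;c;-r)=e^{-r}{}_1F_1(c-a;c;r),\qquad \lim_{r\to\infty}r^a\,{}_1F_1(a;c;-r)=\frac{\Gamma(c)}{\Gamma(c-a)},$$

$$\int_0^\infty r^{s-1}{}_1F_1(a;c;-r)\,dr=\frac{\Gamma(s)\Gamma(a-s)\Gamma(c)}{\Gamma(a)\Gamma(c-s)},\qquad0<s<a.$$

Here $1/\Gamma$ is zero at the poles of $\Gamma$.

Put $\alpha:=(p+d)/2$. Then $L_p(r)=O(r^{-\alpha})$ and $\mu_0(L_p)=\Gamma(\nu)\Gamma(p/2)\Gamma(\nu+1)/\Gamma(\alpha)>0$. So $L_p$ is regular.

For the profile $r^m$, (B.1) gives $A_\ell-A_{\ell+1}=\rho^m(\nu+1)_m(-m)_\ell/(d+1)_{m+\ell}$. Summing over the power series of $L_p$ yields

$$\begin{aligned}A_\ell-A_{\ell+1}&=\frac{(\alpha)_\ell\,\rho^\ell}{(d+1)_{2\ell}}\,{}_1F_1(\alpha+\ell;d+1+2\ell;-\rho)\\&=\frac{(\alpha)_\ell\,\rho^\ell e^{-\rho}}{(d+1)_{2\ell}}\,{}_1F_1(d+1+\ell-\alpha;d+1+2\ell;\rho).\end{aligned}\tag{F.1}$$

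The first line gives

$$\rho^\alpha(A_\ell-A_{\ell+1})\to\frac{d!\,(\alpha)_\ell}{\Gamma(d+1+\ell-\alpha)}.\tag{F.2}$$

This limit is nonzero for large $\ell$. By Lemma 3(i), $L_p$ has order $p$.

If $p\le d+2$, then $\alpha\le d+1$ and the second line of (F.1) is positive for all $\ell$ and $\rho$. By Parseval's formula, $A_\ell\to0$ as $\ell\to\infty$. Hence $A_0>A_1>\dots>0$, and Lemma 1 gives admissibility. If $p>d+2$, Theorem 1(iii) rules out admissibility for every $\kappa$. □

For the example in Section 3, take $d=1$ and $p=4$. Then (F.1) is positive for $\ell\ge1$, so $A_1>0$. Also

$$e^\rho(A_0-A_1)={}_1F_1(-\tfrac12;2;\rho)\le1-\frac\rho4-\frac{\rho^2}{48}-\frac{\rho^3}{384}<0\qquad(\rho\ge3).$$

Thus $A_1>\max(A_0,0)$, which excludes $a_1\in[0,1]$. Finally, (F.2) and $\mu_0(L_4)=2\sqrt\pi/3$ give $\beta_1=-3/4$.

## Appendix-G

*Proof of Theorem 4.* Put

$$M_i(\rho):=\rho^{-d-1-i}\int_0^\rho t^{d+i}g(t)\,dt,\qquad i\ge0.$$

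By (4), $A_\ell-A_{\ell+2}$ is a linear combination of $M_0,\dots,M_\ell$ with constant coefficients, and the coefficient of $M_\ell$ is nonzero. Together with Lemma 3(i), this gives the following fact.

**(G.1)** *Let $L$ be regular and let $g(\rho)=0$ for large $\rho$. If $k\ge0$ is the least index with $\int_0^\infty t^{d+k}g(t)dt\ne0$, then $L$ has order $d+2k+2$, and $a_1=\dots=a_{k+1}=1$ for large $\rho$.*

Indeed, for large $\rho$ each $M_i$ is a constant multiple of $\rho^{-d-1-i}$, and $M_k$ is the first that is not zero.

(i) The number $\alpha:=(p+d)/2$ exceeds $d+1$ and is not an integer. The order assumption gives $\rho^\alpha g(\rho)\to c:=\beta_1\mu_0(L)/B_d$. By the triangular relation above, it also gives $M_i=O(\rho^{-\alpha})$ for every $i$. We claim that

$$\rho^\alpha M_i(\rho)\to\frac c{d+1+i-\alpha}.\tag{G.2}$$

If $d+1+i>\alpha$, this follows by integrating the asymptotic form of $g$. If $d+1+i<\alpha$, the bound on $M_i$ forces $\int_0^\infty t^{d+i}g(t)dt=0$. Then $M_i=-\rho^{-d-1-i}\int_\rho^\infty t^{d+i}g(t)dt$, and (G.2) follows again.

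If $c=0$, (G.2) makes every $\beta_\ell$ zero, which is excluded. So $\beta_1\ne0$. By (5) and the case $i=0$, $\beta_2=(d+1)\beta_1/(d+1-\alpha)$. One of $\beta_1,\beta_2$ is therefore negative, and the corresponding multiplier exceeds one for all large $\kappa$.

(ii) Let $J(\rho):=\int_0^\rho t^dg(t)dt$. By (5) and the assumption on $a_2$, $J(\rho)\to0$. For large $\rho$, $J$ is nondecreasing because $a_1\le1$, and nonnegative because $a_2\le1$. So $J$, and hence the continuous function $g$, vanishes for large $\rho$.

By (3), $g$ is not identically zero. By the Weierstrass theorem, some moment of $t^dg(t)$ is nonzero. The zeroth moment vanishes, so (G.1) applies with $k\ge1$. Take $j=k+1$.

(iii) Necessity follows from (i), and Theorem 3 covers $p\le d+2$. It remains to construct a profile of order $d+2k+2$ for each integer $k\ge1$.

*Step 1: an auxiliary function.* Put $D:=d+2k$. Consider the Euclidean space of Hermitian matrices of size $D+2$ with the Frobenius norm. On it, choose a nonzero smooth radial function $\eta\ge0$ supported in the ball of radius $1/2$. Define $\omega$ by

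$$\omega(\|Z\|^2/2)=(\eta*\eta)(Z).$$

A smooth even function is a smooth function of the square of its argument. So $\omega$ is smooth on $[0,\infty)$. It is also nonnegative, nonzero, and zero on $[1/2,\infty)$. We claim that

$$\int_0^1\omega(\rho u)P_m^{(D,0)}(1-2u)\,u^D\,du\ge0\qquad(m\ge0,\ \rho>0).\tag{G.3}$$

For unit vectors $z,z'\in\mathbb C^{D+2}$, put

$$u:=1-|\langle z,z'\rangle|^2=\|zz^*-z'z'^*\|^2/2.$$

The kernel $\omega(\rho u)$ is positive semidefinite in $(z,z')$, because $\eta*\eta$ is a positive definite function. The kernel $P_m^{(D,0)}(1-2u)$ is positive semidefinite too: it is a positive multiple of the reproducing kernel of the complex spherical harmonics of bidegree $(m,m)$ (Koornwinder, 1973). By Schur's theorem their product is positive semidefinite, so its mean over independent uniform $z,z'$ is nonnegative. Under this law $u$ has density $(D+1)u^D$. This proves (G.3).

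*Step 2: the profile.* Put

$$q(t):=\int_t^\infty\frac{(s-t)^{k-1}}{(k-1)!}\,\omega(s)\,ds\ge0,\qquad H(t):=\partial_t^k\{t^{d+k}q(t)\}.$$

Then $(-1)^kq^{(k)}=\omega$. The function $H$ is smooth, vanishes on $[1/2,\infty)$, and is $O(t^d)$ at zero. Integration by parts gives

$$\int_0^\infty H(t)t^{-\nu-1}dt=(\nu+1)_k\int_0^\infty t^{\nu-1}q(t)\,dt>0.$$

It also shows that $\int t^iH(t)dt$ is zero for $0\le i<k$ and nonzero for $i=k$. Lemma 3(iii) provides a regular $L$ with $H_L=H$. By (2) and (G.1), its order is $d+2k+2$.

*Step 3: admissibility.* For $\ell\ge k$,

$$u^{d+k}(-\partial_u)^kP_\ell^{(d,0)}(1-2u)=\partial_u^k\{u^DP_{\ell-k}^{(D,0)}(1-2u)\}.\tag{G.4}$$

Indeed, termwise differentiation of the hypergeometric series shows that both sides equal $(\ell+d+1)_k\,u^{d+k}P_{\ell-k}^{(d+k,k)}(1-2u)$.

Let $\rho\ge1$. By (2) and (4), $A_\ell-A_{\ell+2}$ is a positive multiple of

$$\int_0^1\partial_u^k\{u^{d+k}q(\rho u)\}\,P_\ell^{(d,0)}(1-2u)\,du.$$

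Integrate by parts $k$ times. For $\ell<k$ the result is zero. For $\ell\ge k$, apply (G.4) and integrate by parts $k$ more times. All boundary terms vanish, and we obtain

$$\rho^k\int_0^1\omega(\rho u)P_{\ell-k}^{(D,0)}(1-2u)\,u^D\,du,$$

which is nonnegative by (G.3).

Thus $A_\ell\ge A_{\ell+2}$ for all $\ell$. Since $A_0=A_1$ and $A_\ell\to0$, we have $0\le A_\ell\le A_0$. Finally $A_0>0$ for large $\rho$, and Lemma 1 applies. □

## Appendix-H

*Proof of Theorem 5.* Here $\nu\in\{1/2,1\}$.

*Step 1: the candidate.* Put $H^*(t):=t^d(1-t)_+^{\nu+1}$. Lemma 3(iii) gives a regular profile with $H_{L^*}=H^*$, namely

$$L^*=r^{-\nu}I^\nu[(H^*)^{(d)}]=r^{-\nu}I^{1-\nu}[(H^*)'].$$

It is shrinking by (2) and (3), and it has order $d+2$ by (G.1).

For $d=2$, the stated formula is immediate. For $d=1$, put $Q:=(1-t)(r-t)$. Then

$$L^*(r)=\frac1{\sqrt{\pi r}}\int_0^{\min(r,1)}\frac{(1-5t/2)(1-t)}{\sqrt Q}\,dt.$$

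The integrand equals

$$\partial_t\left\{\frac{10t+15r-13}8\sqrt Q\right\}+\frac{3(1-r)(1-5r)}{16\sqrt Q}.$$

For $r\ne1$, the integral of $Q^{-1/2}$ is $\log|(1+\sqrt r)/(1-\sqrt r)|$. This gives the stated formula, extended to $r=0,1$ by continuity.

*Step 2: a dual representation.* Put $F(t):=t^d(1-t^{\nu+1})_+$ and $Y:=I^{1-\nu}[F']$. Then $|Y(t)|\le Ct^\nu$. We claim that, almost everywhere,

$$L^*(r)=\nu r\int_r^\infty(t-r)^{\nu-1}t^{-d-1}Y(t)\,dt.\tag{H.1}$$

Let $0<\operatorname{Re}s<d$. For $\psi=H^*$ or $\psi=F$, a beta integral and an integration by parts give

$$\int_0^\infty t^{s-\nu-1}I^{1-\nu}[\psi'](t)\,dt=\frac{\Gamma(d+1-s)}{\Gamma(\nu+1-s)}\int_0^1t^{s-d-1}\psi(t)\,dt,$$

with absolute convergence. The last integral is $B(s,\nu+2)$ for $H^*$, and $(\nu+1)/\{s(s+\nu+1)\}$ for $F$.

By Fubini's theorem, the Mellin transform of the right side of (H.1) is $\nu B(s+1,\nu)\int_0^\infty t^{s-\nu-1}Y(t)dt$. Since

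$$\nu B(s+1,\nu)\frac{\nu+1}{s(s+\nu+1)}=B(s,\nu+2),$$

both sides of (H.1) have the same Mellin transform. This proves (H.1).

Now $F=t^d-t^{3\nu+1}+t^d(t^{\nu+1}-1)_+$. The last term is nondecreasing and vanishes on $[0,1]$. Therefore

$$Y(t)=c_1t^\nu-c_2t^{d+1}+W(t),\qquad c_1=\frac{d!}{\Gamma(\nu+1)},\quad c_2=\frac{\Gamma(3\nu+2)}{(d+1)!},$$

where $W\ge0$ and $W=0$ on $[0,1)$.

*Step 3: comparison.* Write $\langle L,\tilde L\rangle:=\int_0^\infty L\tilde L\,r^{\nu-1}dr$. Let $L$ be a regular shrinking profile of order $d+2$, so that $H_L$ is nonnegative and integrable. The bound on $Y$ justifies Fubini's theorem in (H.1). With Lemma 3(i), we obtain

$$\langle L,L^*\rangle=c_1\mu_0(L)-c_2\Gamma(\nu+1)\int_0^\infty H_L\,dt+\Gamma(\nu+1)\int_0^\infty H_LW\,t^{-d-1}dt.\tag{H.2}$$

The change $L\mapsto cL(\lambda\,\cdot)$ multiplies $b$ by $\lambda^{-\nu-1}$ and $v$ by $\lambda^\nu$, so it preserves $T$. We may thus assume $b(L)=b(L^*)$ and $\mu_0(L)=\mu_0(L^*)$. Then $\int H_L=\int H^*$.

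The last term of (H.2) is nonnegative, and it is zero for $L=L^*$. Hence $\langle L,L^*\rangle\ge\langle L^*,L^*\rangle$, and

$$\langle L,L\rangle\ge\langle L^*,L^*\rangle+\langle L-L^*,L-L^*\rangle.$$

This gives $v(L)\ge v(L^*)$, with equality only if $L=L^*$ almost everywhere. □

*Constants in Table 1.* For $L^*$, Lemma 3(i) and (H.2) give

$$\mu_0(L^*)=\Gamma(\nu+1)B(\nu,\nu+2),\qquad \int_0^\infty H^*dt=B(d+1,\nu+2),\qquad \langle L^*,L^*\rangle=\frac{(d+2)\Gamma(\nu)\Gamma(\nu+2)}{(d+1)(3\nu+2)}.$$

These determine $b(L^*)$ and $v(L^*)$.

For $L_{d+2}$, (F.1) gives $g(\rho)=e^{-\rho}$, and therefore $b(L_{d+2})=2(d+1)!/\Gamma(\nu+1)$. For $d=2$, $L_4(r)=(1-r/2)e^{-r}$ gives $v(L_4)=5/4$.

For $d=1$, put $S(t):=\sqrt{2/\pi}\int_t^\infty x^2e^{-x^2/2}dx$. Expansion in powers of $z$ shows that

$$\int_0^\infty S(t)\cos(tz)\,dt=2\sqrt{2/\pi}\,L_3(z^2/2).$$

Since $S(0)=1$, Plancherel's formula gives $v(L_3)=\sqrt2\int_0^\infty S^2dt$. Write $S=2\bar\Phi+2t\varphi$, where $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail. The three terms of $S^2$ integrate to $2(\sqrt2-1)/\sqrt\pi$, $2(\sqrt2-1)/\sqrt\pi$ and $1/(2\sqrt\pi)$. Hence $v(L_3)=(8\sqrt2-7)/\sqrt{2\pi}$.
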